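# Existence of quasi-equilibria under a triangle sign property, and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aussel, Cotrina and Iusem (J. Convex Anal., 24 (2017), 55-66) solved quasi-equilibrium problems in $\mathbb R^n$ for properly quasimonotone bifunctions under three regularity assumptions: the upper sign property and a semicontinuity condition in each variable.

We replace these three assumptions by a single weaker one, in which the segments of the upper sign property become triangles. Our bifunctions vanish on the diagonal, are semistrictly quasiconvex in the second variable, and satisfy a two-point condition which follows from either quasimonotonicity or proper quasimonotonicity. For them, the triangle sign property yields a solution on weakly compact convex subsets of any Banach space. The constraint map is assumed weak-to-norm lower semicontinuous, with a weakly closed fixed point set and with closed convex values meeting the interior of the domain of the bifunction. In reflexive spaces, on any open set free of unconstrained solutions, the triangle sign property is also necessary for all these problems to be solvable.

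## 1 Introduction

Let $D$ be a nonempty convex subset of a real Banach space $X$ and let $f:D\times D\to\mathbb R$ be a bifunction. For $C\subset D$, the equilibrium problem of Blum and Oettli [6] reads

$$(EP)\qquad \text{find } x\in C \text{ such that } f(x,y)\ge 0\quad\forall y\in C.$$

Under generalized monotonicity it is usually approached through its dual, or Minty, problem, in which one asks that $f(y,x)\le0$ for all $y\in C$ (see [3, 5, 8]). The way back to (EP) is provided by the *upper sign property* [2, 8], which goes back to Hadjisavvas [15]. It holds at $x$ if, for all $y\in D$,

$$\big(f(z,x)\le 0\quad\forall z\in\,]x,y[\,\big)\ \Rightarrow\ f(x,y)\ge0. \tag{1}$$

When the constraint set moves with the point, according to a map $K:C\to2^C$, one obtains the quasi-equilibrium problem

$$(QEP)\qquad \text{find } x\in K(x) \text{ such that } f(x,y)\ge 0\quad\forall y\in K(x).$$

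This model covers quasi-variational inequalities and generalized Nash games. We write $EP(f,C)$ and $QEP(f,K)$ for the two solution sets. Our starting point is the main theorem of Aussel, Cotrina and Iusem [2].

**Theorem A.** *Let $C\subset\mathbb R^n$ be nonempty, convex and compact. Then $QEP(f,K)\ne\emptyset$ provided that*

i) *$K$ is closed and lower semicontinuous, and its values are convex with nonempty interior;*

ii) *$f$ has the upper sign property on $C$;*

iii) *$y_n\to y$ and $\liminf_n f(y_n,x)\le0$ imply $f(y,x)\le 0$;*

iv) *$f$ is properly quasimonotone, and each $f(x,\cdot)$ is semistrictly quasiconvex and lower semicontinuous.*

Several extensions are known. Cotrina and Zúñiga [13] and Cotrina, Hantoute and Svensson [11] work in $\mathbb R^n$ with lower semicontinuous maps $K$ having a closed fixed point set. They keep ii) and proper quasimonotonicity, and assume that $x\mapsto\{y\in K(x):f(y,x)>0\}$ is lower semicontinuous. Cotrina and Svensson [12] allow infinite dimension and replace proper quasimonotonicity by a finite intersection property, but require $\{f\le0\}$ to be closed in $C\times C$. For quasi-variational inequalities, Aussel and Cotrina [1] treat quasimonotone operators under a condition of the type of iii), and Kanzow and Steck [17] treat bounded Brezis pseudomonotone operators on weakly compact sets.

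All of these are sufficient conditions. Our aim is to find the regularity of $f$ that the problem actually requires. It turns out to be a version of (1) for triangles, which we call the *triangle sign property*. Consider bifunctions that vanish on the diagonal, are semistrictly quasiconvex in the second variable, and satisfy the inequality of proper quasimonotonicity for pairs of points. This class includes quasimonotone bifunctions with the first two properties. We prove the following.

- The triangle sign property gives existence on weakly compact convex sets in every Banach space (Theorem 4.1). No semicontinuity of $f$ is assumed in either variable. The map $K$ is weak-to-norm lower semicontinuous, with closed convex values and a weakly closed fixed point set. Its values may have empty interior, as long as they meet $\operatorname{int}D$. Theorem A is a special case.
- If $X$ is reflexive, the property is also necessary for the solvability of all such problems, on every open subset of $D$ disjoint from $EP(f,D)$ (Theorem 4.2). In $\mathbb R^n$ this remains true if only maps satisfying i) are considered.
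- Segments do not suffice: Theorem A becomes false if iii) is simply deleted (Example 3.1).

Theorem 4.1 does not contain [11, 12, 13] in full. These papers allow constraint sets inside the boundary of $D$ and, variously, unbounded sets, non-self maps or weaker convexity. However, in the setting of Theorem 4.2, any assumption on $f$ alone that gives existence for all continuous $K$ must imply ours. The earlier converse results known to us concern the dual problem: they characterize proper quasimonotonicity by its solvability [4, 16], or the upper sign property by an inclusion between solution sets [2].

Some of our tools are borrowed. Combining Michael selections with a closed fixed point set is an idea of Cubiotti [14] (see also [9]). Sign properties of regularized bifunctions appear in [10]. Our use of Baire's theorem is modelled on proofs of the local boundedness of monotone operators [7], and the converse uses the classical gliding hump.

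Section 2 introduces the assumptions and the triangle sign property. Section 3 relates this property to the upper sign property and to the normal operator of $f$. Section 4 contains the existence theorem and its converse.

## 2 Preliminaries

We denote by $X^*$ the dual of $X$, by $S^*$ its unit sphere, by $B(x,r)$ an open ball of $X$ and by $\overline B$ the closed unit ball of $X$. Topological terms refer to the norm unless the weak topology is mentioned. For $x\in D$ we set

$$L(x)=\{y\in D: f(x,y)\le0\},\qquad P(x)=\{y\in D:f(x,y)<0\},$$

and $\overline L(x)$ is the closure of $L(x)$ in $X$. Thus $x\in EP(f,D)$ if and only if $P(x)=\emptyset$. We call such points *unconstrained solutions*.

The bifunction $f$ is

- *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$;
- *properly quasimonotone* if $\min_i f(x_i,x)\le0$ whenever $x_1,\dots,x_m\in D$ and $x\in\operatorname{co}\{x_1,\dots,x_m\}$.

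For bifunctions, neither notion implies the other [4]. A function $h$ is *semistrictly quasiconvex* if its sublevel sets are convex and $h(a)<h(b)$ implies $h(z)<h(b)$ for all $z\in\,]a,b[$.

We shall refer to the following assumptions:

$(H_1)$ $f(x,x)=0$ for all $x\in D$;

$(H_2)$ $f(x,\cdot)$ is semistrictly quasiconvex for all $x\in D$;

$(H_3)$ $f(x,\cdot)$ is lower semicontinuous for all $x\in D$;

$(H_4)$ $[u,v]\subset L(u)\cup L(v)$ for all $u,v\in D$.

Assumption $(H_3)$ is not used in Theorems 4.1 and 4.2.

**Lemma 2.1.** *Assume $(H_1)$ and $(H_2)$, and let $x\in D$.*

a) *$L(x)$ is convex and contains $x$.*

b) *If $a\in L(x)$ and $y\in P(x)$, then $]a,y]\subset P(x)$. In particular $]x,y]\subset P(x)$, and $P(x)$ is dense in $\overline L(x)$ whenever it is nonempty.*

c) *If $f$ is quasimonotone or properly quasimonotone, then $(H_4)$ holds.*

*Proof.* Part a) is clear. In b), use semistrictness if $f(x,y)<f(x,a)$, and quasiconvexity otherwise. As for c), $(H_4)$ is proper quasimonotonicity with $m=2$. If $f$ is quasimonotone, then $v\in L(u)$ or $u\in L(v)$, so by a) one of these two sets contains $[u,v]$. □

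For $x,y,w\in D$ consider the possibly degenerate triangle

$$\Delta(x,y,w)=\{\alpha x+\beta y+\gamma w:\ \alpha,\beta,\gamma>0,\ \alpha+\beta+\gamma=1\}.$$

**Definition 2.1.** *The bifunction $f$ has the triangle sign property at $x\in D$ if, for all $y,w\in D$,*

$$\big(x\in\overline L(z)\quad\forall z\in\Delta(x,y,w)\big)\ \Rightarrow\ f(x,y)\ge0. \tag{2}$$

Under $(H_3)$, the relation $x\in\overline L(z)$ just means $f(z,x)\le0$. Then (2) is (1) with a triangle in place of a segment. In terms of the set

$$M(x)=\{z\in D: x\notin\overline L(z)\},$$

the property says that

$$\Delta(x,y,w)\cap M(x)\ne\emptyset\qquad\text{for all } y\in P(x),\ w\in D. \tag{3}$$

We write $\operatorname{Fix}K=\{x\in C:x\in K(x)\}$.

**Definition 2.2.** *A map $K:C\to 2^C$ is admissible if $C\subset D$ is nonempty, convex and weakly compact, and*

- *the values of $K$ are nonempty and convex, and also closed if $\dim X=\infty$;*
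- *$\{x\in C:K(x)\cap O\neq\emptyset\}$ is weakly open in $C$ for every norm open set $O$;*
- *$\operatorname{Fix}K$ is weakly closed;*
- *$K(x)\cap\operatorname{int}D\ne\emptyset$ for all $x\in\operatorname{Fix}K$.*

The last condition is automatic when $D$ is open, for instance when $D=X$. A map satisfying i) of Theorem A is admissible even for $D=C$.

Besides the theorems of Baire, Hahn–Banach and Schauder–Tychonoff, we use two classical facts.

**(F1)** (Michael [19, Theorems 3.2″ and 3.1‴].) A lower semicontinuous map from a paracompact space to a Banach space, with nonempty closed convex values, has a continuous selection. For maps from a metric space to $\mathbb R^n$, the values need not be closed.

Replacing one value of the map by one of its points preserves lower semicontinuity. Hence, if $K$ is admissible and $z\in K(x)$, then $K$ has a weak-to-norm continuous selection $\sigma$ with $\sigma(x)=z$.

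**(F2)** ([18, Section 2.8].) Each point in the weak closure of a relatively weakly compact subset of a Banach space is the weak limit of a sequence from that subset.

## 3 Relationships between the assumptions

### 3.1 Triangles and segments

Since $\Delta(x,y,y)=\,]x,y[$, the triangle sign property implies the upper sign property. The reverse implication holds in two common situations.

**Proposition 3.1.** *Let $f$ satisfy $(H_3)$ and have the upper sign property at $x\in D$. Then $f$ has the triangle sign property at $x$ in each of the following cases:*

a) *$\{z\in D:f(z,x)\le0\}$ is closed in $D$;*

b) *$f(x,\cdot)$ is upper semicontinuous on every segment of $D$, as happens when it is convex.*

*Proof.* a) If $f(\cdot,x)\le0$ on $\Delta(x,y,w)$, the same holds on $]x,y[$, which lies in the closure of the triangle. So $f(x,y)\ge0$ by (1).

b) Let $y\in P(x)$ and $w\in D$. For small $\varepsilon\in\,]0,1[$, the point $y'=y+\varepsilon(w-y)$ belongs to $P(x)$. By (1), some $z\in\,]x,y'[\,\subset\Delta(x,y,w)$ satisfies $f(z,x)>0$. This is (3). □

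In general the two properties differ, and the difference affects existence.

**Example 3.1.** Let $D=\mathbb R^2$ and $Q=\{x:x_1\ge0,\ x_2\le0\}$. Put

$$h(x)=\begin{cases}-x_1,&x\in Q,\\ \operatorname{dist}(x,Q),&x\notin Q,\end{cases}\qquad f(x,y)=h(y)-h(x).$$

The sublevel sets of $h$ are closed and convex. Let $h(a)<h(b)$ and $z\in\,]a,b[$. If $b\in Q$, then $a\in Q$, and $h(z)<h(b)$ by linearity. If $b\notin Q$, then $\operatorname{dist}(a,Q)<\operatorname{dist}(b,Q)$, so $h(z)\le\operatorname{dist}(z,Q)<h(b)$. Thus $h$ is lower semicontinuous and semistrictly quasiconvex, and $f$ satisfies ii) and iv) of Theorem A.

On $C=[0,1]^2$, the map

$$K(x)=\operatorname{co}\{(0,0),(1,x_1),(0,1)\}$$

satisfies i). Every fixed point $x\neq0$ has $x_2>0$, so that $f(x,0)<0$. At the origin we have $(1,0)\in K(0)$ and $f(0,(1,0))=-1$. Hence $QEP(f,K)=\emptyset$. Here (2) fails for $x=0$, $y=(1,0)$ and $w=(0,1)$.

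On the other hand, the triangle sign property implies neither of the semicontinuity assumptions of Theorem A.

**Example 3.2.** Let $D=X$ be a nonzero Hilbert space and let $\theta:X\to\,]0,1[$ be an arbitrary function. Put $g(x,y)=\langle x,y-x\rangle+\theta(x)\|y-x\|^2$ and

$$f(x,y)=\begin{cases}g(x,y),&\text{if } g(x,y)<0\text{ or }y=x,\\ 1+g(x,y),&\text{otherwise.}\end{cases}$$

Clearly $(H_1)$ holds. The function $g(x,\cdot)$ is strictly convex, and $g(x,a)<g(x,b)$ implies $f(x,a)<f(x,b)$. This gives $(H_2)$. For $u\ne v$ and $z\in\,]u,v[$ we have $g(u,z)<\langle z,z-u\rangle$ and $g(v,z)<\langle z,z-v\rangle$. One of the two right-hand sides is nonpositive, which gives $(H_4)$.

Let $y\in P(x)$ and $w\in X$. Then $\langle x,y'-x\rangle<0$ for $y'=y+\varepsilon(w-y)$ with $\varepsilon>0$ small. For $z\in\,]x,y'[$ near $x$ we get $g(z,x)\ge\langle z,x-z\rangle>0$, so $z\in M(x)$. Thus the triangle sign property holds everywhere.

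Yet $L(x)$ is not closed for $x\ne0$. For $\theta\equiv1/2$ and $x\neq 0$, the set $\{z:f(z,x)\le0\}=\{z:\|z\|>\|x\|\}\cup\{x\}$ is not closed either.

### 3.2 Formulation through the normal operator

As in [2], we attach to $f$ the normals to its sublevel sets. We keep only those of norm one:

$$N(u)=\{\nu\in S^*:\langle\nu,a-u\rangle\le0\quad\forall a\in L(u)\}.$$

**Lemma 3.1.** *Assume $(H_4)$. If $u,v\in D$, $\nu\in N(u)$ and $\langle\nu,v-u\rangle>0$, then $u\in\overline L(v)$.*

*Proof.* The segment $]u,v]$ misses $L(u)$, so it is contained in $L(v)$. □

For an open subset $\Omega$ of $X$ contained in $D$, consider the conditions:

$(N_1)$ the set $\{u\in\Omega:N(u)\ne\emptyset\}$ is dense in $\Omega$;

$(N_2)$ for all $x\in\Omega$ and $y\in P(x)$ there is $\kappa>0$ such that $\langle\nu,y-x\rangle\le-\kappa$ whenever $u\in\Omega\cap B(x,\kappa)$ and $\nu\in N(u)$.

**Proposition 3.2.** *Assume $(H_1)$, $(H_2)$ and $\Omega\cap EP(f,D)=\emptyset$. If $(N_1)$ and $(N_2)$ hold, then $f$ has the triangle sign property at every point of $\Omega$.*

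*Proof.* Let $x\in\Omega$, $y\in P(x)$ and $w\in D$. Take $\kappa$ as in $(N_2)$, small enough that $B(x,\kappa)\subset\Omega$. Choose $\varepsilon,t\in\,]0,1[$ so that

$$y'=y+\varepsilon(w-y)\in B(y,\kappa/2),\qquad z=x+t(y'-x)\in B(x,\kappa).$$

Then $z\in\Delta(x,y,w)$. We show that $z\in M(x)$.

Suppose that $x\in\overline L(z)$. Since $P(z)\neq\emptyset$, Lemma 2.1 gives $q\in P(z)$ with $\|q-x\|<t\kappa/2$. By $(N_1)$, and by $(N_2)$ applied to $z$ and $q$, there are $u\in B(x,\kappa)$ close to $z$ and $\nu\in N(u)$ with $\langle\nu,q-z\rangle<0$. However,

$$\langle\nu,q-z\rangle=\langle\nu,q-x\rangle-t\langle\nu,y'-y\rangle-t\langle\nu,y-x\rangle>-\frac{t\kappa}2-\frac{t\kappa}2+t\kappa=0,$$

a contradiction. □

## 4 Existence of quasi-equilibria

### 4.1 Sufficiency

The proof of Theorem A rests on the stability of the solution set of the dual problem. Under our assumptions that set may be empty, so we prove instead a stability property of the sublevel sets. For $u\in D$ and an integer $k\ge1$, let

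$$G_k(u)=\Big\{v\in X:\ u+\tfrac1k(v-u)\in\overline L(u)\Big\}.$$

Under $(H_1)$ and $(H_2)$, these sets are closed and convex, and they increase with $k$.

**Proposition 4.1.** *Assume $(H_1)$, $(H_2)$ and $(H_4)$. Let $C\subset D$ be weakly compact and let $f$ have the triangle sign property at $x\in C$. Let $y\in P(x)$ and $w_0\in\operatorname{int}D$. Then there exist $z\in\operatorname{co}\{x,y,w_0\}$, an integer $k\ge1$ and a weak neighbourhood $U$ of $x$ in $C$ such that*

$$B(z,1/k)\subset G_k(u)\qquad\forall u\in U.$$

The proof uses two lemmas, both under the assumptions of the proposition.

**Lemma 4.1.** *There is $z\in\operatorname{co}\{x,y,w_0\}$ such that, for every $e\in X$, one has $z+\eta e\in\operatorname{co}M(x)$ for all small $\eta>0$.*

*Proof.* Write $A=\operatorname{co}M(x)$. We use twice the following observation:

$$p\pm v\in A\ \text{ and }\ p+a+\lambda v\in A\text{ for some }\lambda\in\mathbb R\quad\Rightarrow\quad p+\eta a\in A\ \text{ for all small }\eta>0. \tag{4}$$

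Indeed, $p+\eta a=\eta(p+a+\lambda v)+(1-\eta)\big(p-\frac{\eta\lambda}{1-\eta}v\big)$.

By (3) there is $p_1\in\,]x,y[\,\cap M(x)$. Since $p_1\in P(x)$, there is also $p_2\in\,]x,p_1[\,\cap M(x)$. Put $m=(p_1+p_2)/2$ and $v=(p_1-p_2)/2$. Then $m\pm v\in A$, and both $x-m$ and $y-m$ are multiples of $v$.

Let $w\in D$. By (3), $A$ contains a point of $\Delta(x,y,w)$. Such a point has the form $m+\gamma(w-m)+\lambda v$ with $\gamma>0$. Hence (4) gives

$$\text{for every } w\in D,\qquad m+\eta(w-m)\in A\ \text{ for all small }\eta>0. \tag{5}$$

Fix $\varepsilon\in\,]0,1/2]$ with $m+2\varepsilon(w_0-m)\in A$, and put $v'=\varepsilon(w_0-m)$ and $z=m+v'$. Then $z\in\operatorname{co}\{x,y,w_0\}$ and $z\pm v'\in A$. Given $e\in X$, choose $\delta>0$ with $w_0+\delta e\in D$. By (5), for some $\eta'>0$ the set $A$ contains

$$m+\eta'(w_0+\delta e-m)=z+\eta'\delta e+(\eta'/\varepsilon-1)v'.$$

A second application of (4) finishes the proof. □

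**Lemma 4.2.** *Let $(x_n)\subset D$ converge weakly to $x$. For every $p\in M(x)$ there is $k$ such that $p\in G_k(x_n)$ for all $n\ge k$.*

*Proof.* Since $x\notin\overline L(p)$, some $\xi\in X^*$ satisfies $\sup_{L(p)}\xi<\langle\xi,x\rangle$. Put $v_{n,k}=x_n+\frac1k(p-x_n)$. Then $\langle\xi,v_{n,k}\rangle\to\langle\xi,x\rangle$ as $n,k\to\infty$. So there is $k$ with $v_{n,k}\notin L(p)$ for all $n\ge k$. As $v_{n,k}\in[x_n,p]$, assumption $(H_4)$ gives $v_{n,k}\in L(x_n)$. □

*Proof of Proposition 4.1.* Take $z$ from Lemma 4.1 and suppose that no pair $k$, $U$ works. Then $(x,0)$ lies in the weak closure of

$$\{(u,1/k):\ u\in C,\ k\ge1,\ B(z,1/k)\not\subset G_k(u)\}\subset C\times[0,1].$$

By (F2), applied in $X\times\mathbb R$, there are $x_n\in C$ converging weakly to $x$ and $k_n\to\infty$ such that

$$B(z,1/k_n)\not\subset G_{k_n}(x_n)\qquad\forall n. \tag{6}$$

The sets $A_k=\bigcap_{n\ge k}G_k(x_n)$ are closed and convex, and they increase with $k$. By Lemma 4.2 their union contains $M(x)$, and hence $\operatorname{co}M(x)$.

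The sets $S_k=(A_k-z)\cap(z-A_k)$ are closed, convex, symmetric and increasing. By Lemma 4.1, $X=\bigcup_k kS_k$. By Baire's theorem some $S_k$ has an interior point. Being convex and symmetric, it contains a ball $B(0,r)$. For all large $n$ it follows that

$$B(z,1/k_n)\subset B(z,r)\subset A_k\subset G_k(x_n)\subset G_{k_n}(x_n),$$

contrary to (6). □

We can now prove the existence theorem.

**Theorem 4.1.** *Let $X$ be a real Banach space, let $f:D\times D\to\mathbb R$ satisfy $(H_1)$, $(H_2)$ and $(H_4)$, and let $K:C\to2^C$ be admissible. If $f$ has the triangle sign property at every fixed point of $K$, then $QEP(f,K)\neq\emptyset$.*

*Proof.* Suppose that there is no solution. For each $x\in\operatorname{Fix}K$, choose $y\in K(x)\cap P(x)$ and $w_0\in K(x)\cap\operatorname{int}D$. Proposition 4.1 gives $z_x\in K(x)$, an integer $k_x$ and a weakly open neighbourhood $U_x$ of $x$ in $C$. By (F1), $K$ has a weak-to-norm continuous selection $\sigma_x$ with $\sigma_x(x)=z_x$. Shrink $U_x$ so that $\|\sigma_x(\cdot)-z_x\|<1/(2k_x)$ on $U_x$. Then

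$$B\big(\sigma_x(u'),1/(2k_x)\big)\subset G_{k_x}(u)\qquad\forall u,u'\in U_x. \tag{7}$$

Finitely many of these neighbourhoods, say $U_1,\dots,U_m$, cover the weakly compact set $\operatorname{Fix}K$. Let $\sigma_i$ and $k_i$ be the corresponding selections and integers. Add $U_0=C\setminus\operatorname{Fix}K$, together with any weak-to-norm continuous selection $\sigma_0$ of $K$.

Let $(\lambda_i)_{i=0}^m$ be a weakly continuous partition of unity on $C$ subordinate to this cover. The map $\sigma=\sum_i\lambda_i\sigma_i$ is a weakly continuous selection of $K$. By the Schauder–Tychonoff theorem it has a fixed point $\bar x$. Then $\bar x\in\operatorname{Fix}K$, so $\lambda_0(\bar x)=0$.

Let $I=\{i:\lambda_i(\bar x)>0\}$, $V=\bigcap_{i\in I}U_i$ and $k=\max_{i\in I}k_i$. If $u\in V$ and $\|e\|<1/(2k)$, then (7) and the convexity of $G_k(u)$ give

$$\bar x+e=\sum_{i\in I}\lambda_i(\bar x)\big(\sigma_i(\bar x)+e\big)\in G_k(u).$$

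For $u\in V$ close enough to $\bar x$ in norm we may take $e=(k-1)(\bar x-u)$. This yields $u+k(\bar x-u)\in G_k(u)$, which means that $\bar x\in\overline L(u)$.

Finally, choose $y\in K(\bar x)\cap P(\bar x)$. By the above, if $y'\in\,]\bar x,y]$ is close enough to $\bar x$, then $\bar x\in\overline L(u)$ for all $u\in\,]\bar x,y'[\,=\Delta(\bar x,y',y')$. By (2), $f(\bar x,y')\ge0$. This contradicts Lemma 2.1 b). □

Lemma 2.1 c) and Proposition 3.1 give the following consequence.

**Corollary 4.1.** *Let $K$ be admissible. Let $f$ be quasimonotone or properly quasimonotone and satisfy $(H_1)$–$(H_3)$. Assume that, at each $x\in\operatorname{Fix}K$, the bifunction $f$ has the upper sign property and satisfies a) or b) of Proposition 3.1. Then $QEP(f,K)\ne\emptyset$.*

**Remark 4.1.** Theorem A follows from case a) with $D=C$. There $(H_1)$ is automatic: proper quasimonotonicity gives $f(x,x)\le0$, and then (1) with $y=x$ gives $f(x,x)\geq 0$.

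Case b) shows that iii) can be deleted when $f(x,\cdot)$ is convex. For instance, let $T:D\to2^{X^*}$ have nonempty convex weak$^*$ compact values and put $f_T(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle$. If $T$ is quasimonotone and upper sign-continuous, that is, if $f_T$ is quasimonotone and satisfies (1), then $QEP(f_T,K)\neq\emptyset$ for every admissible $K$. By Sion's minimax theorem [20], its points solve the quasi-variational inequality defined by $T$ and $K$.

### 4.2 Necessity

For the converse, a small class of constraint maps suffices. Let $X$ be reflexive and let $\Omega\subset D$ be open in $X$. We call $K:C\to2^C$ a *test map in $\Omega$* if

- $C\subset\Omega$ is a closed ball of positive radius;
- the values of $K$ are nonempty, closed and convex, with nonempty interior if $\dim X<\infty$;
- $K$ is continuous from the weak topology to the Hausdorff distance.

Test maps are admissible. Lower semicontinuity is clear. If a net of fixed points converges weakly to $x$, then for each $\varepsilon>0$ it eventually lies in the weakly closed set $K(x)+\varepsilon\overline B$, so $x\in K(x)$. In $\mathbb R^n$, test maps satisfy i) of Theorem A.

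**Proposition 4.2.** *Let $X$ be reflexive, let $f$ satisfy $(H_1)$, $(H_2)$ and $(H_4)$, and let $\Omega\cap EP(f,D)=\emptyset$. If $QEP(f,K)\ne\emptyset$ for every test map $K$ in $\Omega$, then $(N_1)$ and $(N_2)$ hold.*

*Proof.* Let $C\subset\Omega$ be a closed ball of positive radius, and let $u$ be a solution for the constant map $K\equiv C$. The set $P(u)$ misses $C$ and is dense in $L(u)$, so $L(u)\cap\operatorname{int}C=\emptyset$. By separation, some $\nu\in S^*$ satisfies $\sup_{L(u)}\nu\le\inf_C\nu\le\langle\nu,u\rangle$. Hence $\nu\in N(u)$, and $(N_1)$ holds.

Suppose now that $(N_2)$ fails for some $x\in\Omega$ and $y\in P(x)$. After a translation, $x=0$. There are then $u_n\in\Omega$ and $\nu_n\in N(u_n)$ with

$$u_n\to0,\qquad\liminf_n\langle\nu_n,y\rangle\ge0.$$

By Lemma 2.1 b) we may replace $y$ by any point of $]0,y]$. So we assume that $\rho=\|y\|\in\,]0,1/2]$ and that $C=2\rho\overline B\subset\Omega$. We construct a test map on $C$ for which there is no solution.

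*Step 1. There are $c\in\,]0,\rho]$, a nonempty closed convex set $E\subset\frac\rho2\overline B$ and a subsequence, relabelled $(u_j,\nu_j)_{j\ge1}$, such that, with $\varepsilon_j=c\,4^{-3j}/25$,*

$$\|u_j\|<\varepsilon_j,\qquad\langle\nu_j,y\rangle>-\varepsilon_j,\qquad\langle\nu_j,e\rangle\ge c\,4^{-j}\quad\forall e\in E. \tag{8}$$

*If $\dim X<\infty$, then $E$ can be taken with nonempty interior.*

Once $c$ and $j$ are fixed, the first two inequalities hold for all sufficiently late terms of the original sequence.

Assume first that $(\nu_n)$ does not converge weak$^*$ to $0$, which is always the case in finite dimension. There are then $e_0$ of norm $\rho/4$ and $c>0$ with $\langle\nu_n,e_0\rangle\ge2c$ for infinitely many $n$. Necessarily $c\le\rho/8$. Take $E=e_0+c\overline B$ and select the subsequence among these indices.

Assume next that $\nu_n\to0$ weak$^*$, and put $c=\rho/4$. Choose inductively $(u_j,\nu_j)$ satisfying the first two inequalities of (8), and then a unit vector $e_j$, in such a way that

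$$\Big|\Big\langle\nu_j,\sum_{i<j}4^{-i}e_i\Big\rangle\Big|\le\frac{4^{-j}}6,\qquad\langle\nu_j,e_j\rangle\ge\frac34 .$$

The vector $e=\rho\sum_{i\ge1}4^{-i}e_i$ has norm at most $\rho/3$, and

$$\langle\nu_j,e\rangle\ge\rho\,4^{-j}\Big(\frac34-\frac16-\frac13\Big)=c\,4^{-j}.$$

Take $E=\{e\}$.

*Step 2. The test map.* For $s\in[0,1]$ put

$$r(s)=\frac{cs^3}{25},\qquad Y_s=\{y+te:\ t\in[s,1],\ e\in E\},\qquad K_s=\operatorname{co}\big(r(s)\overline B\cup Y_s\big).$$

By reflexivity, $r(s)\overline B$ and $Y_s$ are weakly compact convex subsets of $C$, and hence so is $K_s$. The Hausdorff distance between $K_s$ and $K_{s'}$ is at most $\max\{|r(s)-r(s')|,|s-s'|\}$. Moreover $K_s\supset y+E$.

Choose $\varphi\in S^*$ with $\langle\varphi,y\rangle=\rho$, and define

$$K(v)=K_{|\langle\varphi,v\rangle|},\qquad v\in C.$$

This is a test map in $\Omega$.

*Step 3. No fixed point is a solution.* Let $v\in K(v)$ and $s=|\langle\varphi,v\rangle|$. Write

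$$v=\tau(y+te)+(1-\tau)b,\qquad \tau\in[0,1],\quad t\in[s,1],\quad e\in E,\quad\|b\|\le r(s).$$

If $s=0$, then $b=0$. Since $\langle\varphi,y+te\rangle\ge\rho/2$, we get $\tau=0$ and $v=0$. But $y\in K(0)\cap P(0)$, so $v$ is not a solution.

Let $s>0$. From $s\le\|v\|\le\tau+r(s)\le\tau+s/2$ we get $\tau\ge s/2$. Choose $j\ge1$ with $4^{-j}\le s\le4^{1-j}$. Then $\varepsilon_j\le r(s)$, and (8) gives

$$\begin{aligned}\langle\nu_j,v-u_j\rangle&=\tau t\langle\nu_j,e\rangle+\tau\langle\nu_j,y\rangle+(1-\tau)\langle\nu_j,b\rangle-\langle\nu_j,u_j\rangle\\&\ge\frac s2\cdot s\cdot\frac{cs}4-3r(s)=\frac{cs^3}{200}>0.\end{aligned}$$

By Lemma 3.1, $u_j\in\overline L(v)$. Also $u_j\in B(0,r(s))\subset K(v)$. Since $v\in\Omega$, the set $P(v)$ is nonempty, hence dense in $\overline L(v)$. It therefore meets $B(0,r(s))$, and $v$ is not a solution.

Thus $QEP(f,K)=\emptyset$, contrary to the hypothesis. □

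**Theorem 4.2.** *Let $X$ be reflexive and let $f:D\times D\to\mathbb R$ satisfy $(H_1)$, $(H_2)$ and $(H_4)$. Let $\Omega\subset D$ be open in $X$ and disjoint from $EP(f,D)$. The following are equivalent:*

a) *$f$ has the triangle sign property at every point of $\Omega$;*

b) *$QEP(f,K)\neq\emptyset$ for every admissible $K$ with $\operatorname{Fix}K\subset\Omega$;*

c) *$QEP(f,K)\ne\emptyset$ for every test map $K$ in $\Omega$;*

d) *$(N_1)$ and $(N_2)$ hold.*

*Proof.* The implication a) ⇒ b) follows from Theorem 4.1, and b) ⇒ c) holds because test maps are admissible. Proposition 4.2 gives c) ⇒ d), and Proposition 3.2 gives d) ⇒ a). □

**Corollary 4.2.** *Let $X$ be reflexive, let $D$ be open, and let $f$ satisfy $(H_1)$, $(H_2)$ and $(H_4)$. Assume that $EP(f,D)$ is closed in $D$, possibly empty. Then $QEP(f,K)\neq\emptyset$ for every admissible $K$ if and only if $f$ has the triangle sign property on $D$. If $X=\mathbb R^n$, this is also equivalent to solvability for all nonempty compact convex $C\subset D$ and all $K:C\to 2^C$ satisfying i) of Theorem A.*

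*Proof.* The triangle sign property holds trivially at the points of $EP(f,D)$. Apply Theorem 4.1, and Theorem 4.2 with $\Omega=D\setminus EP(f,D)$. □

The set $EP(f,D)$ is closed in $D$, for instance, when every $f(\cdot,y)$ is upper semicontinuous. It is also closed when $f$ satisfies $(H_3)$ and (1) and is pseudomonotone, meaning that $f(x,y)\ge0$ implies $f(y,x)\le0$. In that case it equals $\bigcap_{y\in D}L(y)$.

**Remark 4.2.** The following three restrictions cannot be removed.

a) *Assumption $(H_4)$ in Theorem 4.1.* On $D=\mathbb R$, let $f(x,y)=(y-x)(y-x/2)$ for $x\ne0$, and $f(0,y)=y(y-1)$. Then $(H_1)$–$(H_3)$ hold, and $f(z,x)>0$ for all $z\in P(x)$. So (1) holds, and Proposition 3.1 b) gives the triangle sign property. Yet $EP(f,[-1,1])=\emptyset$.

b) *The condition $K(x)\cap\operatorname{int}D\ne\emptyset$.* Let $D=\{x\in\mathbb R^3:x_2\ge x_1^2\}$ and $h(x)=2x_1^2/x_2-x_3$, with $0/0=0$. This function is convex and lower semicontinuous, so $f(x,y)=h(y)-h(x)$ satisfies $(H_1)$–$(H_4)$ and has the triangle sign property. On $C=D\cap[0,1]^3$, consider the continuous map $K(x)=[0,(x_3,x_3^2,1)]$. Its fixed points are $(t^2,t^3,t)$ with $t\in[0,1]$, and $h$ takes the value $t$ there. Those with $t>0$ are not solutions because $h(0)=0$. The origin is not a solution because $h(0,0,1)=-1$.

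c) *The closedness of $EP(f,D)$ in Corollary 4.2.* On $D=\mathbb R$, let $f(x,y)=x-y$ for $x\le0$ and $f(x,y)=0$ for $x>0$. Then $(H_1)$–$(H_4)$ hold, $EP(f,D)=\,]0,\infty[$, and (2) fails at $0$. Nevertheless every admissible problem is solvable. Indeed, Theorem 4.1 gives a solution for the bifunction $(x,y)\mapsto x-y$, and this point is also a solution for $f$.
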